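\documentclass[a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin = 2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\real}{\mathbb R}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\dz}{\mathrm{dz}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\e}{\mathrm e}
\newcommand\smallmat[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand\bigmat[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}

\title{Hybrid stabilization of bipedal locomotion with reference spreading:\\ a short proof and a corrected basin estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bertollo, Lunardi, Del Prete and Zaccarian stabilize a periodic gait of a hybrid linear inverted pendulum by a saturated feedback tuned through linear matrix inequalities (LMIs). Their main theorem (arXiv:2405.02184) states that the gait is locally asymptotically stable and that a given ellipse of tracking errors lies in its basin of attraction. We give a short, self-contained proof of the stability statement for every solution of the LMIs, with an exponential rate. It rests on splitting the position error at a foot switch into two terms of equal sign, in which the jump map is linear. The basin statement is false in general: for explicit parameters and every nearly optimal solution of the LMIs, we show that the robot can start in the ellipse and walk forever without converging. Our proof gives a corrected estimate, a subset of the ellipse that depends on the timer.
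\end{abstract}

\section{Introduction}

A walking robot can push on the ground only within its support foot, and that foot changes at every step. Even the simplest models of walking therefore combine input saturation with discrete events. The Linear Inverted Pendulum Model (LIPM) \cite{Kajita} keeps these two features and reduces the rest of the robot to its center of mass (CoM).

Hybrid versions of the LIPM have been used to stabilize gaits by foot placement \cite{Xiong}. When a reference is tracked in time, its jumps generally do not coincide with those of the plant, a mismatch addressed by reference spreading and related constructions \cite{Forni,Rijnen}. Basins of attraction of gaits are a further difficulty. Inner estimates can be computed by optimization \cite{Manchester}, while the true basin may have an intricate shape caused by the saddle of the pendulum \cite{Obayashi}.

Bertollo, Lunardi, Del Prete and Zaccarian \cite{BLDZ} apply reference spreading to a LIPM whose steps are triggered by the CoM position, and tune a saturated feedback by LMIs. Their Theorem~1 makes two assertions:\footnote{All references to \cite{BLDZ} are to the arXiv text of May 2024. We have not compared it with the journal version.} the gait $\mathcal A$ is locally asymptotically stable (LAS), and an ellipsoidal set $\mathcal E$ lies in its basin of attraction. Their proof solves for the timer offset as a function of the position error and shows that this function is of extended class $\mathcal K_\infty$. It then computes the nonlinear jump map from matrix exponentials and bounds three nonlinear terms through their derivatives. It concludes by invoking \cite[Proposition~1]{Braun} and a local version of \cite[Theorem~20]{GoebelCSM}.

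In this paper we prove the first assertion without any of these steps. We do not eliminate the timer. The reference is a combination of two exponentials, which at a foot switch contribute terms of the same sign to the position error. The jump thus multiplies the error by a triangular matrix with entries in known intervals, and the jump estimate becomes a comparison of two $2\times2$ determinants. We also obtain an exponential rate and completeness of the maximal solutions near the gait.

The second assertion cannot be proved as stated, because it is false. The argument in \cite{BLDZ} shows that a Lyapunov function $V$ decreases on $\mathcal E$, but $\mathcal E$ is not a sublevel set of $V$ and a jump can leave it. We give a counterexample. In place of the assertion, we prove that all complete solutions remaining in $\mathcal E$ converge, and we identify an explicit subset of $\mathcal E$ that lies in the basin.

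The model, the LMIs and the function $V$ are those of \cite{BLDZ}. Our flow estimate is the usual generalized sector argument \cite{Gomes}, written out in full. The final step, which combines decrease along flows, non-increase at jumps and an average dwell time, is also standard. For saturated systems it appears in \cite{Ferrante}, where it is stressed that basin estimates from timer-dependent Lyapunov functions depend on the timer. The counterexample uses the capture point \cite{Koolen} and a shooting argument in the spirit of Wa\.zewski \cite{Wazewski}.

Section~\ref{sec:model} recalls the model and computes the jump of the error. Section~\ref{sec:control} recalls the feedback and derives two inequalities from the LMIs. Section~\ref{sec:main} proves stability and the corrected basin estimate. Section~\ref{sec:counter} and the appendix contain the counterexample, on which the stability proof does not depend.

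\section{Hybrid model}
\label{sec:model}

\subsection{Longitudinal dynamics}

Fix a pendulum frequency $\omega>0$, a half step length $\bar r>0$, a step period $T>0$ and a half foot length $\bar u>0$. The state $x=(x_p,x_v)$ consists of the CoM position relative to the support foot and the CoM velocity. The input $u$ is the center of pressure. During a step,
\[
\dot x=Ax+Bu,\qquad A:=\bigmat{0&1\\ \omega^2&0},\qquad B:=\bigmat{0\\-\omega^2}.
\]
When $x_p=\bar r$ the support foot changes, which resets $x_p$ to $-\bar r$.

\subsection{Reference motion}

The reference is the unforced motion $x_r(\tau)=\e^{A\tau}(-\bar r,\bar v)$, where $\bar v$ is determined by $x_r(T)=(\bar r,\bar v)$. Explicitly, $x_r=(\psi,\psi')$ with
\begin{equation}
\label{eq:psi}
\psi(\tau):=c\left(\e^{\omega\tau}-\e^{\omega(T-\tau)}\right),\qquad c:=\frac{\bar r}{\mu-1},\qquad \mu:=\e^{\omega T}.
\end{equation}
Indeed, $\psi''=\omega^2\psi$, $\psi(T)=-\psi(0)=\bar r$ and $\psi'(0)=\psi'(T)=c\,\omega(\mu+1)=\bar v$. Note that $\psi'\ge\nu:=2c\,\omega\sqrt\mu>0$ on $\real$. The constant $\xi:=\bar r\omega/(\bar v/\omega-\bar r)$ of \cite{BLDZ} equals $\omega(\mu-1)/2$.

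\subsection{Timer and error dynamics}

A timer $\tau$ selects the current reference point and is reset when the robot steps. With $\mathcal S:=[-\bar r,\bar r]\times\real\times[-T,2T]$, the complete system is
\begin{equation}
\label{eq:system}
\begin{aligned}
&\dot x=Ax+Bu, &&\dot\tau=1, &&\quad (x,\tau)\in\mathcal S,\\
&x^+=(-\bar r,x_v), &&\tau^+=\tau-T, &&\quad (x,\tau)\in\mathcal S,\ x_p=\bar r.
\end{aligned}
\end{equation}
The tracking error and the gait are
\[
\varepsilon=(\varepsilon_p,\varepsilon_v):=x-x_r(\tau),\qquad \mathcal A:=\{(x_r(\tau),\tau):\tau\in[0,T]\}.
\]

Solutions are understood as in \cite{GST}. They are parametrized by the time $t$ and the number $j$ of jumps, and are \emph{complete} if $t+j$ is unbounded on their domain. As noted in \cite{BLDZ}, some solutions stop, either at the boundary of $\mathcal S$ or after jumping out of it. Accordingly, the \emph{basin of attraction} of $\mathcal A$ is the set of states from which all solutions are bounded and all complete ones converge to $\mathcal A$ (the basin of pre-attraction of \cite{GST}).

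Along flows, $\dot\varepsilon=A\varepsilon+Bu$. The next lemma is all that we need to know about jumps.

\begin{lemma}
\label{lem:jump}
At each jump of \eqref{eq:system} there are $\rho\in[1/\mu,\mu]$ and $\gamma\in[0,2\xi]$ such that $\varepsilon^+=J\varepsilon$, where $J:=\smallmat{\rho&0\\-\gamma&1}$.
\end{lemma}

\begin{proof}
The numbers $p_1:=c(\mu-\e^{\omega\tau})$ and $p_2:=c(\e^{\omega(T-\tau)}-1)$ both have the sign of $T-\tau$. Substituting \eqref{eq:psi} and $\bar r=c(\mu-1)$ gives
\begin{align*}
\varepsilon_p&=\bar r-\psi(\tau)=p_1+p_2,\\
\varepsilon_p^+&=-\bar r-\psi(\tau-T)=p_1/\mu+\mu p_2,\\
\varepsilon_v^+-\varepsilon_v&=\psi'(\tau)-\psi'(\tau-T)=-2\xi\,(p_1/\mu+p_2).
\end{align*}
If $\tau=T$, take $J=I$. Otherwise $\rho:=\varepsilon_p^+/\varepsilon_p$ is a weighted average of $1/\mu$ and $\mu$, and $\gamma:=(\varepsilon_v-\varepsilon_v^+)/\varepsilon_p$ is a weighted average of $2\xi/\mu$ and $2\xi$.
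\end{proof}

\section{Feedback law and matrix inequalities}
\label{sec:control}

Let $\sat$ be the saturation at $\pm\bar u$, let $\dz(s):=s-\sat(s)$, and write $\He\,M:=M+M^\top$. The feedback of \cite{BLDZ} is
\begin{equation}
\label{eq:feedback}
u=\sat\Big(K\varepsilon+\frac{L}{1-L}\,\dz(K\varepsilon)\Big),\qquad K=WQ^{-1},\qquad L=X/U.
\end{equation}
For a given $\alpha>0$, the matrix $Q=\smallmat{q_{11}&q_{12}\\q_{12}&q_{22}}$, the row vectors $W,Y$ and the scalars $U,X$ are required to satisfy
\begin{equation}
\label{eq:LMI}
Q>0,\qquad U>0,\qquad \Delta<0,\qquad \He\,M_\alpha<0,\qquad \bigmat{\bar u^2&Y\\Y^\top&Q}\ge0,
\end{equation}
where, with $\lambda:=\e^{-2\alpha T}$, the matrix $M_\alpha$ and the symmetric $2\times2$ matrix $\Delta$ are given by
\[
M_\alpha:=\bigmat{\alpha Q+AQ+BW&B(X-U)\\W+Y&X-U},\qquad
\begin{aligned}
\Delta_{11}&:=(\lambda\mu^2-1)q_{22}+4\lambda\xi(\xi q_{11}-\mu q_{12}),\\
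\Delta_{12}&:=2\lambda\xi q_{11}+(\lambda/\mu-1)q_{12},\\
\Delta_{22}&:=(\lambda-1)q_{11}.
\end{aligned}
\]
In \cite{BLDZ} one maximizes $\log\det Q$ subject to \eqref{eq:LMI}. The supremum is not attained, since one can shrink $Y$ slightly and then scale all variables up, so the design returns a nearly optimal feasible point. Like the proof in \cite{BLDZ}, ours uses only feasibility. We write $P:=Q^{-1}$.

\begin{proposition}
\label{prop:decrease}
If \eqref{eq:feedback} and \eqref{eq:LMI} hold, then $u=\sat(K\varepsilon)$, and there is $\beta>\alpha$ such that
\begin{align}
\varepsilon^\top P(A\varepsilon+Bu)&\le-\beta\,\varepsilon^\top P\varepsilon &&\text{whenever }\varepsilon^\top P\varepsilon\le1,\label{eq:flow}\\
\lambda\,(\varepsilon^+)^\top P\varepsilon^+&\le\varepsilon^\top P\varepsilon &&\text{at every jump.}\label{eq:jump}
\end{align}
\end{proposition}

\begin{proof}
The first and last diagonal entries of $M_\alpha$ are $\alpha q_{11}+q_{12}$ and $X-U$. Both are negative, so $q_{12}<0$ and $L<1$.

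\emph{Flows.} Let $\zeta:=\dz(K\varepsilon)/(1-L)$. The argument of the saturation in \eqref{eq:feedback} is $\sat(K\varepsilon)+\zeta$, and $\sat(K\varepsilon)=\bar u\operatorname{sign}\zeta$ when $\zeta\ne0$. Hence $u=\sat(K\varepsilon)=K\varepsilon+(L-1)\zeta$. Choose $\beta>\alpha$ so close to $\alpha$ that $\He\,M_\beta<0$. For $h:=(P\varepsilon,\zeta/U)$ we get
\[
0\ge h^\top M_\beta h=\varepsilon^\top P(\beta\varepsilon+A\varepsilon+Bu)+\zeta\,(u+YP\varepsilon)/U.
\]
The last constraint in \eqref{eq:LMI} says that $YPY^\top\le\bar u^2$. If $\varepsilon^\top P\varepsilon\le1$, then $|YP\varepsilon|\le\bar u$ by the Cauchy--Schwarz inequality, so $\zeta(u+YP\varepsilon)\ge0$. This proves \eqref{eq:flow}.

\emph{Jumps.} Since $\Delta_{11}<0$ and $q_{12}<0$, we have $\lambda\mu^2<1$, so $\lambda\rho<1$ in Lemma~\ref{lem:jump}. Using $(\det Q)P=\smallmat{q_{22}&-q_{12}\\-q_{12}&q_{11}}$, the entries of $G:=(\det Q)(P-\lambda J^\top PJ)$ satisfy
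\begin{align*}
G_{11}&=(1-\lambda\rho^2)q_{22}-\lambda\gamma^2q_{11}-2\lambda\rho\gamma q_{12}\ \ge\ (1-\lambda\mu^2)q_{22}-4\lambda\xi^2q_{11}\ \ge\ -\Delta_{11}>0,\\
G_{12}&=\lambda\gamma q_{11}+(\lambda\rho-1)q_{12}\ \in\ [0,\Delta_{12}],\\
G_{22}&=(1-\lambda)q_{11}=-\Delta_{22}>0.
\end{align*}
Thus $\det G\ge\det\Delta>0$, so $G>0$, which proves \eqref{eq:jump}.
\end{proof}

\section{Main stability result}
\label{sec:main}

As in \cite{BLDZ}, consider
\[
V(x,\tau):=\e^{2\alpha\tau}\varepsilon^\top P\varepsilon,\qquad \mathcal E:=\{(x,\tau)\in\mathcal S:\varepsilon^\top P\varepsilon\le1\}.
\]
Define $d\in(0,T]$ by $\psi(T-d)=\max\{\bar r-\sqrt{q_{11}},\,-\bar r\}$. This number bounds how early a foot switch from $\mathcal E$ into $\mathcal S$ can occur. The corrected basin estimate is
\[
\mathcal E_d:=\{(x,\tau)\in\mathcal E:V(x,\tau)\le\e^{-2\alpha d}\}.
\]
We denote the distance to $\mathcal A$ by $|\cdot|_{\mathcal A}$.

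\begin{thm}
\label{th:main}
Let \eqref{eq:LMI} hold for some $\alpha>0$. Then the closed loop \eqref{eq:system}, \eqref{eq:feedback} has the following properties.
\begin{enumerate}
\item[(i)] There are $\kappa,\sigma>0$ such that every solution $\phi$ starting in $\mathcal E$ satisfies $|\phi(t,j)|_{\mathcal A}\le\kappa\,\e^{-\sigma(t+j)}|\phi(0,0)|_{\mathcal A}$ for as long as it remains in $\mathcal E$.
\item[(ii)] The basin of attraction of $\mathcal A$ contains $\mathcal E_d$, as well as every sublevel set of $V$ on $\mathcal S$ that is contained in $\mathcal E$.
\item[(iii)] The set $\mathcal A$ is LAS, and all maximal solutions starting in $\mathcal S$ close enough to $\mathcal A$ are complete.
\end{enumerate}
\end{thm}

\begin{proof}
For $(x,\tau)\in\mathcal S$ let $\tau_0:=\psi^{-1}(x_p)\in[0,T]$. Since $\varepsilon_p=\psi(\tau_0)-\psi(\tau)$,
\begin{equation}
\label{eq:phase}
|\tau-\tau_0|\le|\varepsilon_p|/\nu.
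\end{equation}
Hence the distance from $(x,\tau)$ to $(x_r(\tau_0),\tau_0)\in\mathcal A$ is at most a constant times $|\varepsilon|$. Conversely, $\varepsilon$ is Lipschitz on $\mathcal S$ and vanishes on $\mathcal A$. So on $\mathcal S$ the function $V$ lies between two positive multiples of $|\cdot|_{\mathcal A}^2$.

(i) On $\mathcal E$, Proposition~\ref{prop:decrease} gives $\dot V\le-2(\beta-\alpha)V$ and $V^+\le V$. Therefore $V(\phi(t,j))\le\e^{-2(\beta-\alpha)t}V(\phi(0,0))$. Moreover $\tau(t,j)=\tau(0,0)+t-jT$ gives $j\le t/T+3$, and (i) follows.

(ii) By \eqref{eq:flow}, a solution cannot flow out of $\mathcal E$. Since $V$ does not increase from points of $\mathcal E$, a sublevel set contained in $\mathcal E$ can be left only by a jump out of $\mathcal S$, which ends the solution. The same holds for $\mathcal E_d$. Indeed, at a jump from $\mathcal E_d$ into $\mathcal S$ we have $\tau\ge0$ and $\psi(\tau)=\bar r-\varepsilon_p\ge\bar r-\sqrt{q_{11}}$. Thus $\tau^+\ge-d$ and $(\varepsilon^+)^\top P\varepsilon^+=\e^{-2\alpha\tau^+}V^+\le\e^{2\alpha d}V\le1$. Solutions from these sets are therefore bounded, and the complete ones converge by (i).

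(iii) The set $\mathcal E_d$ is a neighborhood of $\mathcal A$ in $\mathcal S$. If $V$ is initially small enough, the solution starts in $\mathcal E_d$ and satisfies $|\varepsilon_v|<\nu$ and $|\varepsilon_p|<\nu T$ while in $\mathcal S$. Then $x_v=\psi'(\tau)+\varepsilon_v>0$, and $|\tau-\tau_0|<T$ by \eqref{eq:phase}. So the solution can flow when $x_p<\bar r$, and it jumps into $\mathcal S$ when $x_p=\bar r$, because then $\tau_0=T$ and $\tau>0$. A maximal solution thus stays in the compact set $\mathcal E_d$ and can always be continued, so it is complete. Now (i) shows that $\mathcal A$ is LAS.
\end{proof}

\section{A counterexample to the ellipsoidal estimate}
\label{sec:counter}

We now show that $\mathcal E_d$ cannot be replaced by $\mathcal E$ in Theorem~\ref{th:main}(ii), contrary to \cite[Theorem~1]{BLDZ}. Throughout this section and the appendix,
\begin{equation}
\label{eq:param}
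\omega=\bar u=1,\qquad\alpha=1.1,\qquad T=100,\qquad\bar r=10^4,
\end{equation}
so that $c<10^{-39}$. These values are chosen so that the estimates can be checked by hand. We make no claim about the particular numerical example in \cite{BLDZ}.

\begin{thm}
\label{th:counter}
For the parameters \eqref{eq:param}, the constraints \eqref{eq:LMI} have a solution with $\det Q=0.08$. For every solution with $\det Q\ge1/16$, and hence for every solution close enough to optimal, the set $\mathcal E$ contains
\begin{enumerate}
\item[(i)] a state from which no solution of \eqref{eq:system}, \eqref{eq:feedback} is complete;
\item[(ii)] the initial state of a complete solution that does not converge to $\mathcal A$.
\end{enumerate}
\end{thm}

By (ii), the estimate fails whether or not completeness is made part of the definition of the basin. The proof uses the unstable and stable components of the state and of the error,
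\begin{equation}
\label{eq:modes}
a:=x_p+x_v,\qquad b:=x_p-x_v,\qquad z:=\varepsilon_p+\varepsilon_v=a-2c\,\e^{\tau},\qquad w:=\varepsilon_p-\varepsilon_v=b+2c\,\e^{T-\tau},
\end{equation}
where $a$ is the capture point. They satisfy
\begin{equation}
\label{eq:modedyn}
\dot a=a-u,\qquad\dot z=z-u,\qquad\dot b=u-b,\qquad\dot w=u-w,\qquad a^+=-b.
\end{equation}
From \eqref{eq:psi} we also have
\begin{equation}
\label{eq:psivalues}
\psi(T-1)=-\psi(1)<\bar r/2,\qquad\psi(T+1)=-\psi(-1)>2\bar r.
\end{equation}
In particular, $|\tau-T|<1$ whenever $x_p=\bar r$ and $|\varepsilon_p|\le\bar r/2$.

Call a solution \emph{regular} if it is complete, begins with a jump at which $|\tau-T|<1$, and has $|\tau-T|\le1$ just before every jump. Since the timer is bounded, such a solution jumps infinitely often. Its \emph{steps}, the flow intervals between consecutive jumps, have lengths in $[98,102]$. The following lemma is proved in Appendix~\ref{app:regular}.

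\begin{lemma}
\label{lem:regular}
Assume \eqref{eq:LMI} and \eqref{eq:param}. Along a regular solution, $|x_p|<\bar r$ in the interior of each step, $x_v>0$ at both ends of each step, and $|\tau-T|<1$ just before each jump.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:counter}]
Take $Q=\smallmat{1&-1.2\\-1.2&1.52}$, $W=-Y=[-0.3\ \ 0.6]$, $X=0$ and $U=0.1$. Then $\det Q=0.08$, $YPY^\top=0.81$, and
\[
\He\,M_\alpha=\bigmat{-0.2&0.18&0\\0.18&-0.256&0.1\\0&0.1&-0.2}
\]
has leading principal minors $-0.2$, $0.0188$ and $-0.00176$. Since $\lambda\mu^2=\e^{-20}$ and $2\xi<\mu$, the entries of $\Delta$ are within $10^{-7}$ of those of $\smallmat{-1.52&1.2\\1.2&-1}$, so $\Delta<0$. Thus \eqref{eq:LMI} holds.

Now consider any solution of \eqref{eq:LMI} with $\det Q\ge1/16$. Let $\hat z$ and $\hat w$ be the maxima of $z$ and $w$ on the ellipse $\varepsilon^\top P\varepsilon\le1$. At the maximizer of $z$ we have $P\varepsilon=(1,1)/\hat z$, so \eqref{eq:flow} gives $\hat z-u\le-\alpha\hat z$, whence $\hat z\le1/2.1$. The matrix $\smallmat{1&1\\1&-1}Q\smallmat{1&1\\1&-1}$ has diagonal entries $\hat z^2,\hat w^2$ and determinant $4\det Q\ge1/4$. Hence $\hat z\hat w\ge1/2$ and $\hat w\ge1.05$.

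Choose $\varepsilon^*$ in the ellipse with $w=1.05$. Then $|\varepsilon^*_p|=|z+w|/2<1$. For $s\in[0,1]$, let $\chi_s$ be the state with $x_p=\bar r$ and error $s\varepsilon^*$. Its timer $\tau=\psi^{-1}(\bar r-s\varepsilon_p^*)$ satisfies $|\tau-T|<1$, so $\chi_s\in\mathcal E$.

(i) At $\chi_1$ we have $1<b\le1.05$ by \eqref{eq:modes}. So $x_v=\bar r-b>0$, and the solution must jump. This gives $a^+=-b<-1$, and since $\dot a\le a+1$, the inequality $a<-1$ persists along the flow. Reaching $x_p=\bar r$ again would require $x_v\ge0$ there, that is, $a\ge\bar r$. So there is no further jump, and the solution stops at $\tau=2T$ at the latest.

(ii) Let $\mathcal I$ be the set of $s\in[0,1]$ such that a regular solution starts at $\chi_s$. Then $0\in\mathcal I$ because $\chi_0\in\mathcal A$, and $1\notin\mathcal I$ by (i). The set $\mathcal I$ is closed. Indeed, given regular solutions from $\chi_{s_k}$ with $s_k\to s$, pass to a diagonal subsequence along which the length of each step converges. The closed-loop vector field is locally Lipschitz with bounded input, and the jump map is continuous, so the solutions converge step by step. The limit is a regular solution from $\chi_s$, since the conditions imposed after the first jump are closed. Hence $s^*:=\max\mathcal I$ exists and $s^*<1$.

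Suppose that a regular solution from $\chi_{s^*}$ converges to $\mathcal A$. By Theorem~\ref{th:main}(iii), there is an open neighborhood $\mathcal N$ of $\mathcal A$ in $\mathcal S$ from which all maximal solutions are complete and keep $|\varepsilon_p|\le\bar r/2$, so that they jump with $|\tau-T|<1$. Our solution lies in $\mathcal N$ just after its $n$th jump, for some $n$. By Lemma~\ref{lem:regular}, each of its steps leaves $x_p=-\bar r$ transversally, stays in the interior of $\mathcal S$, and reaches $x_p=\bar r$ transversally with $|\tau-T|<1$. By continuous dependence, for $s$ slightly larger than $s^*$ a solution from $\chi_s$ also makes $n$ jumps with $|\tau-T|<1$ and then lies in $\mathcal N$. It extends to a regular solution, contradicting the choice of $s^*$. So a regular solution from $\chi_{s^*}\in\mathcal E$, which is complete by definition, does not converge to $\mathcal A$.
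\end{proof}

\section{Conclusions}

Under the LMIs of \cite{BLDZ}, local exponential stability of the gait follows from a splitting of the position error, a sector inequality and a comparison of determinants. The same argument places $\mathcal E_d$ in the basin of attraction. The whole set $\mathcal E$ need not lie in the basin, because a foot switch can leave the capture point behind the new support foot. It would be useful to have convex conditions that exclude this effect and certify all of $\mathcal E$ with little conservatism.

\appendix

\section{Proof of Lemma~\ref{lem:regular}}
\label{app:regular}

Suppose that $|x_p|=\bar r$ and $x_v=0$ at some instant of a step. Then $x_p\ddot x_p\ge\bar r^2-\bar r>0$, so $|x_p|>\bar r$ at the neighboring instants, which is impossible. Hence $x_v\ne0$ whenever $|x_p|=\bar r$. This can occur only at the ends of a step, and there $x_v>0$. The first two claims follow.

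The third claim holds at the first jump by definition. Place any later jump at $t=0$, between the steps $[-t_1,0]$ and $[0,t_2]$, where $t_1,t_2\ge98$. On each step $|x_p|\le\bar r$ and $|\ddot x_p|\le\bar r+1$, so the mean value theorem on unit intervals gives $|x_v|\le3\bar r+1$. Thus $|a|,|b|\le5\bar r$. By \eqref{eq:modedyn},
\begin{align*}
b(t)&=\e^{-t_1-t}\,b(-t_1)+\int_{-t_1}^t\e^{t'-t}u(t')\,dt', &&t\in[-1,0],\\
a(t)&=\e^{t-t_2}\,a(t_2)+\int_t^{t_2}\e^{t-t'}u(t')\,dt', &&t\in[0,1].
\end{align*}
In each line the first term has modulus at most $5\bar r\e^{-97}<0.01$, and the integral has modulus at most $1$. Since $\tau\ge T-2$ in the first line and $\tau\le2$ in the second, \eqref{eq:modes} gives
\begin{equation}
\label{eq:small}
|w|\le2\ \text{ on }[-1,0],\qquad|z|\le2\ \text{ on }[0,1].
\end{equation}
Adding the two lines at $t=0$ and using $a^+=-b$, we also obtain
\begin{equation}
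\label{eq:balance}
\left|\int_{-t_1}^{t_2}\e^{-|t|}u(t)\,dt\right|\le0.02.
\end{equation}

Next we bound the gains. Write $K=[k_1\ \ k_2]$, so that $A+BK$ has characteristic polynomial $\pi(y)=y^2+k_2y+k_1-1$. Then $K\varepsilon=k_zz+k_ww$ with $k_z=\pi(1)/2$ and $k_w=\pi(-1)/2$. The upper left block of $\He\,M_\alpha<0$ reads $\He((\alpha I+A+BK)Q)<0$, so the roots $y_1,y_2$ of $\pi$ have real part below $-1.1$. Therefore $\pi(\pm1)=|1\mp y_1|\,|1\mp y_2|$ and $0.1<|1+y_i|<|1-y_i|\le|1+y_i|+2<21|1+y_i|$, which gives
\begin{equation}
\label{eq:gains}
1/200<k_w<k_z<441\,k_w.
\end{equation}

Suppose now that $\theta:=T-\tau$ equals $\pm1$ just before the jump. By \eqref{eq:psivalues}, $\theta\varepsilon_p>\bar r/2$ both before and after the jump. Since $z+w=2\varepsilon_p$, \eqref{eq:small} gives $\theta z>\bar r-2$ just before it and $\theta w>\bar r-2$ just after it. Integrating \eqref{eq:modedyn} backward for $z$ and forward for $w$, and using $(\bar r-2)/\e-1>3000$, we find
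\[
\theta z>3000\ \text{ on }[-1,0],\qquad\theta w>3000\ \text{ on }[0,1].
\]
With \eqref{eq:small} and \eqref{eq:gains}, this yields $\theta K\varepsilon\ge3000k_w-2k_z>2118\,k_w>1$ on both intervals. So $u=\sat(K\varepsilon)=\theta$ on $[-1,1]$, and
\[
\theta\int_{-t_1}^{t_2}\e^{-|t|}u(t)\,dt\ \ge\ 2(1-\e^{-1})-2\e^{-1}\ >\ 0.5.
\]
This contradicts \eqref{eq:balance}. Hence $|\tau-T|<1$ just before every jump. \qed

\end{document}
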